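# Hidden Diversity: How Many Groups Can a Single Reward Conceal?

Claude

*Autonomous unpublished manuscript*

## Abstract

The impossibility theorem behind MaxMin-RLHF assumes that each annotator group follows a Bradley–Terry model and that the pooled preferences follow one too. We ask when this is compatible with any disagreement between the groups. On $n$ responses, counting parameters suggests that about $n/2$ groups are needed to imitate one reward. We show that $O(\log n)$ groups imitate any reward of range at most $1/4$ to arbitrary precision, while an eighth of the population holds an arbitrary other reward. Conversely, almost every reward, of any range, needs $(1-o(1))\log_2 n$ groups. The number of responses at which a perfect fit generically certifies agreement among $k$ groups is therefore $2^{\Theta(k)}$. We also prove rigidity without genericity. For instance, two groups whose pooled preferences exactly fit a reward with five distinct values have identical preferences.

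## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits one reward to comparisons pooled from many annotators. Chakraborty et al. (2024) argue that this must fail a distinctive minority, and they propose MaxMin-RLHF as a remedy. Their Lemma 1 and Theorem 1 use a parameter $\phi_u^*$ for each group and a parameter $\phi^*$ for the population. The proofs connect these through

$$p_{\phi^*}=\sum_u \eta(u)\,p_{\phi_u^*}. \tag{1}$$

Mixtures of Bradley–Terry models are usually not Bradley–Terry models. Equation (1) thus describes a special and worrying situation: the groups disagree, yet no goodness-of-fit test on the pooled data can reveal it. This leads to our first question.

*How many groups does it take for disagreement to hide behind a perfectly fitting single reward?*

Two opposite rewards average to a constant one, but this does not imitate an informative reward. Known general constructions use order $n^2$ groups, or a number that grows with the required precision. We find that logarithmically many can suffice, which makes the converse question pressing.

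*Can a good pooled fit ever certify that every sizable group is served?*

It can, when the number of responses is exponential in the number of groups. Our contributions are as follows.

**(1) An impossibility result for detecting diversity.** For every reward of range at most $1/4$, a population of $4\lceil\log_2 n\rceil+10$ groups hides an arbitrary minority of share at least $1/8$. The count does not depend on the precision (Theorem 1).

**(2) A matching lower bound.** For almost every reward, hiding disagreement takes at least $\log_2 n-2\log_2\log_2 n-O(1)$ groups (Theorem 2). The groups and their shares may be chosen adversarially.

**(3) Rigidity for every reward.** If the pooled reward takes enough distinct values, (1) forces all groups to coincide. For two groups, five values suffice (Theorem 3).

To our knowledge, no logarithmic construction or growing lower bound was known for this problem. Appendix B discusses earlier work.

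## 2 Preliminaries

Fix a prompt with responses $[n]=\{1,\dots,n\}$, where $n\ge2$.

**Reward modelling.** A reward $r\in\mathbb R^n$ defines the Bradley–Terry (BT) preference

$$p_r(a\succ b)=\frac{e^{r_a}}{e^{r_a}+e^{r_b}}.$$

Its *range* is $\max r-\min r$, and $\nu(r)$ is its number of distinct values. The *margin* of a preference $p$ on $(a,b)$ is $2p(a\succ b)-1$. We write $\|p-q\|=\max_{a,b}|p(a\succ b)-q(a\succ b)|$ for the largest total variation distance on one comparison.

**Sub-populations.** A population of $k$ groups has shares $\eta_u>0$ summing to one and BT preferences $p_u=p_{r^u}$. Its pooled preference and average diversity are

$$p^*=\sum_u\eta_up_u,\qquad \mathrm{Div}=\sum_{u,v}\eta_u\eta_v\|p_u-p_v\|.$$

**RL fine-tuning.** Given $\beta>0$ and a reference policy of full support, KL-regularized maximization of $r$ returns $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. Under $\pi_r$, group $u$ falls short of its own optimal regularized value by

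$$\text{Align-Gap}_u=\beta\,\mathrm{KL}(\pi_r\,\|\,\pi_{r^u}).$$

## 3 An Impossibility Result for Detecting Diversity from Pooled Preferences

We define concealment in Section 3.1, give the identity behind it in Section 3.2, and state the construction in Section 3.3.

### 3.1 Concealed Diversity

No finite sample separates an exact fit from arbitrarily good ones, so the definition allows both.

**Definition 1 (Concealment).** A reward $r$ *conceals $k$ groups* if there is $\gamma>0$ such that, for every $\delta>0$, some population of at most $k$ groups satisfies

$$\|p^*-p_r\|\le\delta\quad\text{and}\quad \mathrm{Div}\ge\gamma .$$

Let $h(r)$ be the least such $k$.

### 3.2 Amplifying Preferences Across a Cut

For any center $\mu$, give response $a$ the *coordinate* $z_a=\tanh((r_a-\mu)/2)$. The margin of $p_r$ on $(a,b)$ is then

$$z_a\ominus z_b:=\frac{z_a-z_b}{1-z_az_b}.$$

Conversely, any coordinates in $(-1,1)$ define a BT model.

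**Lemma 1.** *If $\lambda>1$ and $|z|,|z'|<1/\lambda$, then*

$$\big[(\lambda z)\ominus(z'/\lambda)\big]+\big[(z/\lambda)\ominus(\lambda z')\big]=(\lambda+\lambda^{-1})\,(z\ominus z').$$

**Proof.** Both terms on the left have denominator $1-zz'$. Their numerators sum to $(\lambda+\lambda^{-1})(z-z')$. ∎

**Remark.** Split the responses into two sets. By Lemma 1, two groups of share about $1/\lambda$ can supply the whole population's margin on every comparison across the split.

### 3.3 Logarithmically Many Groups Suffice

**Theorem 1 (An Impossibility Result).** *Let $r$ have range at most $R$, let $\eta>0$ satisfy $R+\eta<1/2$, and put*

$$k=4\left\lceil\log_2\frac{n}{1-2R-2\eta}\right\rceil+2 .$$

*For every $\tilde r\in\mathbb R^n$ and $\delta>0$, there is a population of $k$ groups with $\|p^*-p_r\|\le\delta$ in which a group of share at least $\eta$ has reward $\tilde r$. The shares depend only on $n,R,\eta$. Moreover, $h(r)\le k$.*

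*In particular, $R=1/4$ and $\eta=1/8$ give $h(r)\le4\lceil\log_2n\rceil+10$.*

**Proof Sketch.** Split the responses recursively so that the bound on each block's reward range halves at every level. At each level, two groups from Lemma 1 produce the comparisons across all new cuts at once. Two more cancel their side effects. The required shares decrease geometrically, leaving room for groups with rewards $\tilde r$ and $-\tilde r$. Appendix D gives the proof.

**Remark.** Suppose each of $N$ comparisons comes from a freshly sampled annotator. The data are then within total variation $N\delta$ of data from a unanimous population, and $k$ does not depend on $\delta$. Meanwhile, a suitable $\tilde r$ makes the minority's alignment gap arbitrarily large. Since the shares do not depend on $r$, the same $k$ groups work for any number of prompts with unrestricted reward functions. The auxiliary rewards in the construction grow without bound as $\delta\to0$.

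## 4 Rigidity: One Possibility

The logarithm in Theorem 1 cannot be improved.

**Theorem 2.** *Suppose $e^{r_1},\dots,e^{r_n}$ are algebraically independent over $\mathbb Q$, as holds for Lebesgue-almost every $r$. If $r$ conceals $k$ groups, then*

$$n\le 2^{k-1}(k+1)(k+2)+k-1 .$$

*Consequently, almost every $r$ of range at most $1/4$ satisfies*

$$\log_2n-2\log_2\log_2n-O(1)\;\le\;h(r)\;\le\;4\log_2n+14 .$$

**Proof Sketch.** If $n$ is too large, more than $2^k$ responses can be moved independently along algebraic curves while preserving the fit between them. We continue the resulting identities to complex rewards, where the logistic function has poles. For each pair of responses, some groups must cancel the pole of the pooled model. Positivity of the shares forces an asymmetric cancellation, and $k$ groups can arrange this for at most $2^k$ responses. Appendix E gives the proof.

The next theorem has no exceptional rewards.

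**Theorem 3.** *Let $r\in\mathbb R^n$.*

*(a) If $r$ conceals $k$ groups, then $\nu(r)\le\big(3^k(2k+4)\big)^{k+2}$. Thus $h(r)=\Omega(\sqrt{\log\nu(r)})$.*

*(b) If a population of $k$ groups has $p^*=p_r$ and $\mathrm{Div}>0$, then $\nu(r)\le(2k+4)^{k+2}$.*

*(c) If $k=2$ in (b), then $\nu(r)\le4$.*

**Proof Sketch.** Too many reward values force an entire curve of mutually compatible responses. The pole argument shows that all groups agree along this curve, and agreement spreads to the original responses. Appendix F gives the proof.

**Remark.** By (c), two groups satisfying (1) agree on every prompt where the pooled reward takes at least five values. If all prompts are of this kind, (1) contradicts the positive diversity required in Theorem 1 of Chakraborty et al. (2024). Their concern about minorities remains valid, but in that setting disagreement always appears as misfit.

Below the concealment threshold, small misfit gives a guarantee for single-reward RLHF.

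**Corollary 1.** *Let $k<h(r)$ and $\underline\eta,\xi>0$. There is $\delta>0$ such that, in every population of at most $k$ groups with $\|p^*-p_r\|\le\delta$, each group of share at least $\underline\eta$ has $\text{Align-Gap}_u\le\xi$.*

**Proof.** By Definition 1, the supremum of $\mathrm{Div}$ over these populations tends to zero with $\delta$. Also $\|p_u-p_r\|\le \mathrm{Div}/\underline\eta+\delta$. Reward differences are logits of preferences, so $\pi_{r^u}\to\pi_r$ uniformly over these groups. Since $\pi_r$ has full support, the gaps tend to zero. ∎

## 5 Conclusions

Diverse groups can imitate a single reward with exponentially fewer groups than parameter counting predicts. For almost every reward of range at most $1/4$, the number needed is $\Theta(\log n)$.

Several questions remain. Our lower bounds hold at every range, but the construction needs range below $1/2$. For exceptional rewards we prove only $\Omega(\sqrt{\log\nu(r)})$. We also do not know whether logarithmically many groups with finite rewards can achieve exactly zero misfit, and Corollary 1 gives no explicit $\delta$.

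## Impact Statement

A well-fitting reward model should not by itself be reported as evidence of consensus. Theorem 1 concerns pooled data, so it supports recording which comparisons came from the same annotator.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $a,b,y$ | responses |
| $u\in[k]$ | a group; index $0$ refers to the pooled model |
| $T(x,x')=\frac{x-x'}{x+x'}$ | BT margin between strengths $x$ and $x'$ |
| $\tau_u(a)$, $x_u^a$ | tier and strength of response $a$ in group $u$ |
| $\varepsilon\in\{-1,0,1\}^k$ | a pattern of tier comparisons |
| $\mathrm i$ | the imaginary unit |

## Appendix B: A Detailed Context of Related Works

**Diversity behind pooled preferences.** Siththaranjan et al. (2024) show that pooled comparisons need not identify expected utility under hidden context. Halpern et al. (2025) represent pooled preferences exactly by $O(n^2)$ rankings, using Carathéodory's theorem. This gives $h(r)=O(n^2)$. Sampling gives smaller representations whose size grows with precision: $O(\delta^{-2})$ rankings for root-mean-square error $\delta$ (Halpern et al., 2025), and $O(\delta^{-2}\log n)$ for uniform error (Almanza et al., 2022). These results cover more general targets than ours. For BT targets of small range, Theorem 1 removes the dependence on $\delta$ by using BT groups. The cancellation of two opposite rewards is a standard example.

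**Mixtures of logit models.** Apesteguia and Ballester (2016) show that the Luce model is not closed under aggregation. The decomposition of Cardell (1997) expresses a logit as a nontrivial infinite mixture of logits. Zhao et al. (2016) prove nonidentifiability of Plackett–Luce mixtures for $k\ge(n+1)/2$.

The closest positive result is that of Zhang et al. (2022): two-component BT mixtures are generically identifiable for $n\ge5$. Results of that kind assume generic *groups*, so they say nothing about the null set of populations satisfying (1). Theorems 2 and 3 allow arbitrary groups, and Theorems 2 and 3(a) also cover limits of populations.

**Techniques.** Tiered limits of BT models are familiar from maximum likelihood theory (Butler and Whelan, 2004). The count in Lemma 5 is a linear-algebraic set-pair argument in the tradition of Bollobás (1965) and Alon (1985). The conditioning in Appendix E adapts correlation rounding (Barak et al., 2011), with transcendence degree in place of entropy.

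## Appendix C: Preliminary Results

A *tiered model* gives each response an integer tier $\tau(a)$ and a strength $x(a)>0$. Its margin on $(a,b)$ is $T(x(a),x(b))$ when the tiers agree, and $\operatorname{sign}(\tau(a)-\tau(b))$ otherwise.

A *decomposition* of $r$ is an identity $p_r=\sum_u\eta_up_u$ with tiered $p_u$ and positive shares summing to one. It is *trivial* if every $p_u$ equals $p_r$.

**Lemma 2.** *The tiered models form the closure of the BT models. Hence $r$ conceals $k$ groups if and only if it has a nontrivial decomposition with at most $k$ terms.*

**Proof.** The BT models with rewards $\log x(a)+M\tau(a)$ converge to the tiered model as $M\to\infty$.

Conversely, along a convergent sequence of BT models, each reward difference converges in $[-\infty,\infty]$. Having a finite limit is an equivalence relation on responses. The infinite limits order its classes, and the finite limits define strengths within each class.

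The second claim follows by compactness, after discarding groups whose limiting share is zero. ∎

All our bounds increase with $k$, so we may take $k$ to be the exact number of terms. Given a decomposition, put

$$x^a=(x_0^a,\dots,x_k^a),\qquad x_0^a=e^{r_a},\qquad \varepsilon_u^{ab}=\operatorname{sign}(\tau_u(a)-\tau_u(b)).$$

For a pattern $\varepsilon$, define

$$F_\varepsilon(x,x')=\sum_{u\in[k]:\,\varepsilon_u=0}\eta_uT(x_u,x'_u)+\sum_{u\in[k]}\eta_u\varepsilon_u-T(x_0,x'_0).$$

The decomposition says that

$$F_{\varepsilon^{ab}}(x^a,x^b)=0\quad\text{for all }a,b\in[n]. \tag{2}$$

**Lemma 3.** *If $r_a\ne r_b$ and $p_u(a\succ b)=p_r(a\succ b)$ for all $u$, then the decomposition is trivial.*

**Proof.** In every group, $a$ and $b$ share a tier and have strength ratio $\omega=e^{r_b-r_a}\neq1$. Let $g(q)=q/(q+\omega(1-q))$. For every response $y$, each $p\in\{p_r,p_1,\dots,p_k\}$ satisfies

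$$p(y\succ b)=g\big(p(y\succ a)\big).$$

This includes the case that $y$ lies in another tier. Setting $q_u=p_u(y\succ a)$ gives $\sum_u\eta_ug(q_u)=g(\sum_u\eta_uq_u)$.

Since $g$ is strictly convex or strictly concave on $[0,1]$, every $q_u$ equals $p_r(y\succ a)\in(0,1)$. So in every group, $y$ shares the tier of $a$ and has the strength ratio prescribed by $r$. ∎

**Arcs and branches.** An *arc* is a map $f(z)=(z,f_1(z),\dots,f_k(z))$ on an open interval in $(0,\infty)$, where each $f_u$ is positive, real analytic and algebraic over $\mathbb R(z)$.

These algebraic functions have finitely many zeros and singularities. We may therefore continue all the functions $t\mapsto f_u(e^t)$ along one path into a half-plane $\operatorname{Re}t<-A$ on which they are holomorphic and nonzero. Call the result $\varphi=(\varphi_1,\dots,\varphi_k)$ a *branch* of $f$. By the convergent Puiseux expansions at $z=0$, there are $C_u\ne0$ and $q_u\in\mathbb Q$ such that, as $\operatorname{Re}t\to-\infty$,

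$$\varphi_u(t)=C_ue^{q_ut}(1+o(1)),\qquad \rho_u(t):=\frac{\varphi_u'(t)}{\varphi_u(t)}\to q_u. \tag{3}$$

**Lemma 4.** *Let $f,g$ be arcs with $F_\varepsilon(f(z),g(z'))=0$ for all $z,z'$. Let $\varphi,\psi$ be any branches of $f,g$. Then one of the following holds.*

*(i) Some $u$ has $\varepsilon_u=0$, $\ \varphi_u(t)\equiv-\psi_u(t+\mathrm i\pi)$ and $\varphi_u(t)\not\equiv-\varphi_u(t+\mathrm i\pi)$.*

*(ii) $\varepsilon=0$, and there are constants $c_u>0$ with $f_u(z)=c_uz$ and $g_u(z')=c_uz'$ for all $u$.*

**Proof.** Continuing in each variable separately gives the meromorphic identity

$$\sum_{u:\,\varepsilon_u=0}\eta_uT(\varphi_u(t),\psi_u(s))+\sum_u\eta_u\varepsilon_u=\tanh\frac{t-s}2. \tag{4}$$

No denominator vanishes identically, because each continues a positive function. Let

$$S=\{u:\varepsilon_u=0,\ \varphi_u(t)\equiv-\psi_u(t+\mathrm i\pi)\}.$$

For $u\in S$ the function $\varphi_u$ is nonconstant, since otherwise two positive constants would sum to zero.

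Fix $t_0$ outside a discrete set, put $s=t_0+\mathrm i\pi$, and take residues in (4) at $t=t_0$. Terms with $u\notin S$ are regular there. For $u\in S$, the margin equals $(\varphi_u(t)+\varphi_u(t_0))/(\varphi_u(t)-\varphi_u(t_0))$ and has residue $2/\rho_u(t_0)$. The right side has residue $2$. Hence

$$\sum_{u\in S}\frac{\eta_u}{\rho_u}\equiv1. \tag{5}$$

Suppose (i) fails. Then each $u\in S$ satisfies $\varphi_u(t+\mathrm i\pi)=-\varphi_u(t)$, so $q_u$ is an odd integer by (3). Taking the limit in (5) gives $\sum_{u\in S}\eta_u/q_u=1$. The shares are positive and sum to one, so $S=[k]$ and every $q_u=1$. It follows that

$$\varepsilon=0,\qquad \varphi(t+\mathrm i\pi)=-\varphi(t),\qquad \psi=\varphi. \tag{6}$$

Since $g$ is real, $\psi^\dagger(t)=\overline{\psi(\bar t)}$ is also a branch of $g$, obtained along the reflected path. By the middle identity in (6), alternative (i) fails for $(\varphi,\psi^\dagger)$ too. The same argument therefore gives $\psi^\dagger=\varphi=\psi$. So $\varphi$ is real on the real axis, and $\rho_u(t)>0$ for all sufficiently negative real $t$.

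Differentiating (4) in $t$ at $t=s$ gives $\sum_u\eta_u\rho_u\equiv1$. Together with (5), this yields

$$\sum_u\eta_u\,(\rho_u+\rho_u^{-1}-2)\equiv0 .$$

For sufficiently negative real $t$ every summand is nonnegative, so $\rho_u\equiv1$. Thus $\varphi_u=\psi_u=c_ue^t$, and continuing back gives (ii). ∎

**Lemma 5.** *Consider a nontrivial decomposition and a set $\mathcal M$ of responses with distinct rewards. Suppose each $a\in\mathcal M$ has an arc $f^a$ through $x^a$, and $F_{\varepsilon^{ab}}(f^a(z),f^b(z'))\equiv0$ for all distinct $a,b\in\mathcal M$. Then $|\mathcal M|\le2^k$.*

**Proof.** Fix branches $\varphi^a$ on a common half-plane. If Lemma 4(ii) held for a pair $a\ne b$, every group would agree with $p_r$ on that pair, contradicting Lemma 3. So (i) holds for every ordered pair.

Label the finitely many objects of the form (tier, function) below by real numbers, using equal labels exactly for equal objects:

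$$A_u^a=\text{label of }\big(\tau_u(a),\ \varphi_u^a(t)\big),\qquad B_u^a=\text{label of }\big(\tau_u(a),\ -\varphi_u^a(t+\mathrm i\pi)\big).$$

Alternative (i) says that for $a\ne b$, some $u$ has $A_u^a=B_u^b$ and $A_u^a\ne B_u^a$. Define

$$P_a(X_1,\dots,X_k)=\prod_{u:\,A_u^a\ne B_u^a}(X_u-A_u^a).$$

Then $P_a(B^a)\neq0$, and $P_a(B^b)=0$ for $b\ne a$. So the $P_a$ are linearly independent. They lie in the space of multilinear polynomials, which has dimension $2^k$. ∎

## Appendix D: Proof of Theorem 1

By Lemma 2, it suffices to build an exact decomposition containing the BT groups $\tilde r$ and $-\tilde r$, each with share at least $\eta$. We then approximate the other groups by BT models. Choosing $\tilde r$ nonconstant shows that $h(r)\le k$.

**Step 1: Blocks.** Order the responses so that $r_1\le\dots\le r_n$. Put $\ell=1/2-\eta$, $L=(k-2)/4$ and

$$v_a=r_a-r_1+\frac{(\ell-R)(a-1)}{n}\in[0,\ell).$$

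Divide $[0,\ell)$ into $2^j$ equal half-open intervals. A *level-$j$ block* is a nonempty set consisting of all responses whose $v_a$ lie in one such interval. Each block has a left and a right child, one of which may be empty.

Consecutive $v_a$ differ by at least $(\ell-R)/n\ge\ell2^{-L}$, so level-$L$ blocks are singletons. Since $|r_a-r_b|\le|v_a-v_b|$, the range of $r$ on a level-$j$ block is less than $\ell2^{-j}$.

**Step 2: Four groups per level.** Fix $0\le j<L$ and put $\lambda=\lambda_j=2^{j+2}/\ell$. On each level-$j$ block, let $\mu$ be the midpoint of the smallest and largest reward, and set $z_a=\tanh((r_a-\mu)/2)$. Then $|z_a|<1/\lambda$.

Define four tiered models by the following table. A coordinate $\zeta$ corresponds to the strength $(1+\zeta)/(1-\zeta)$.

| Group | Tiers | Tier order | Coordinate on left children | Coordinate on right children |
|---|---|---|---|---|
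| 1 | level-$j$ blocks | increasing | $\lambda z_a$ | $z_a/\lambda$ |
| 2 | level-$j$ blocks | decreasing | $z_a/\lambda$ | $\lambda z_a$ |
| 3 | level-$(j+1)$ blocks | increasing | $-\lambda z_a$ | $-\lambda z_a$ |
| 4 | level-$(j+1)$ blocks | decreasing | $-z_a/\lambda$ | $-z_a/\lambda$ |

Consider the sum of their four margins on a pair $(a,b)$.

- If $a,b$ lie in different level-$j$ blocks, group 1 cancels group 2 and group 3 cancels group 4.
- If they lie in the same child, groups 1 and 2 contribute $[(\lambda z_a)\ominus(\lambda z_b)]+[(z_a/\lambda)\ominus(z_b/\lambda)]$. Groups 3 and 4 contribute its negative.
- If they lie in different children of one block, groups 3 and 4 cancel. By Lemma 1, groups 1 and 2 contribute $(\lambda+\lambda^{-1})(z_a\ominus z_b)$.

Give each of the four groups the share $w_j=(\lambda_j+\lambda_j^{-1})^{-1}$. Every pair $a\ne b$ falls in the third case at exactly one level. So the weighted margins of all $4L$ groups sum to the margin of $p_r$.

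**Step 3: The minority.** These groups use total share

$$W=4\sum_{j<L}w_j<\sum_{j\ge0}\ell2^{-j}=1-2\eta .$$

Give share $(1-W)/2>\eta$ to each of $\tilde r$ and $-\tilde r$. Their margins cancel, so we obtain a decomposition with $4L+2=k$ terms. ∎

## Appendix E: Proof of Theorem 2

Take a nontrivial decomposition with $k$ terms. For a subfield $\mathbb F\subset\mathbb R$ containing the shares, let $d_{\mathbb F}(a)$ be the transcendence degree of $\mathbb F(x^a)$ over $\mathbb F$.

Call $a$ *live* if $x_0^a$ is transcendental over $\mathbb F$. Call $a,b$ *independent* if $\mathbb F(x^a,x^b)$ has transcendence degree $d_{\mathbb F}(a)+d_{\mathbb F}(b)$ over $\mathbb F$.

**Step 1: At most $2^k$ live responses are pairwise independent.** Let $\mathcal M$ be such a set. For each $a\in\mathcal M$, choose a transcendence basis $\theta^a$ among the coordinates of $x^a$, with first element $x_0^a$.

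Each coordinate of $x^a$ is a simple root of its minimal polynomial over $\mathbb F(\theta^a)$. The implicit function theorem therefore gives a positive real-analytic map $G^a(\theta)$ on a box around $\theta^a$. It satisfies $G^a(\theta^a)=x^a$ and $G_0^a(\theta)=\theta_1$, and its coordinates are algebraic over $\mathbb F(\theta)$.

For distinct $a,b\in\mathcal M$, set

$$\Psi(\theta,\theta')=F_{\varepsilon^{ab}}\big(G^a(\theta),G^b(\theta')\big).$$

This function is analytic on a box and algebraic over $\mathbb F(\theta,\theta')$. By (2), it vanishes at $(\theta^a,\theta^b)$.

Suppose $\Psi\not\equiv0$. Analytic functions on a box form an integral domain, so $\Psi$ satisfies a relation $\sum_lQ_l\Psi^l=0$ with $Q_l\in\mathbb F[\theta,\theta']$ and $Q_0\ne0$. Evaluating gives $Q_0(\theta^a,\theta^b)=0$. This is impossible, because independence of $a$ and $b$ makes $(\theta^a,\theta^b)$ algebraically independent over $\mathbb F$. Hence $\Psi\equiv0$.

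Now vary only the first coordinate of $\theta$ in $G^a$. This gives an arc $f^a$ through $x^a$, and these arcs satisfy the hypothesis of Lemma 5. The rewards are distinct by algebraic independence, so $|\mathcal M|\le2^k$.

**Step 2: Conditioning.** Start with $\mathbb F_0=\mathbb Q(\eta_1,\dots,\eta_k)$, which has transcendence degree at most $k-1$. For $j=0,\dots,k$, choose a maximal set $\mathcal M_j$ of responses that are live and pairwise independent over $\mathbb F_j$. Put

$$\mathbb F_{j+1}=\mathbb F_j(x^a:a\in\mathcal M_j).$$

If $b$ is live over $\mathbb F_{j+1}$, then it is live over $\mathbb F_j$ and is not in $\mathcal M_j$. By maximality, it is not independent of some $a\in\mathcal M_j$. Therefore

$$d_{\mathbb F_{j+1}}(b)\le d_{\mathbb F_j(x^a)}(b)\le d_{\mathbb F_j}(b)-1 .$$

By induction, every response $b$ that is live over $\mathbb F_j$ has $d_{\mathbb F_j}(b)\le k+1-j$. In particular, none is live over $\mathbb F_{k+1}$.

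The $n$ algebraically independent numbers $e^{r_a}$ are thus all algebraic over $\mathbb F_{k+1}$. By Step 1,

$$n\le\operatorname{trdeg}(\mathbb F_{k+1}/\mathbb Q)\le k-1+2^k\sum_{j=0}^k(k+1-j)=k-1+2^{k-1}(k+1)(k+2).$$

Taking logarithms gives the lower bound on $h(r)$. Theorem 1 gives the upper bound. ∎

## Appendix F: Proof of Theorem 3

We use two standard facts.

- A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components (Milnor, 1964).
- If the projection of a semialgebraic set to a coordinate contains an interval, then it has a real-analytic algebraic section over some open subinterval (Bochnak et al., 1998).

Take a nontrivial decomposition, and let $\mathcal E$ be the set of patterns $\varepsilon^{ab}$ that occur. In (a), $|\mathcal E|\le3^k$. In (b) and (c), $\mathcal E=\{0\}$.

Multiplying all strengths in one tier by a constant does not change a model. We may therefore arrange that

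$$x_u^a/x_0^a\ne x_u^b/x_0^b\quad\text{whenever }\tau_u(a)\ne\tau_u(b). \tag{7}$$

Define the polynomial

$$\Phi(x,x')=\prod_{\varepsilon\in\mathcal E}\Big[F_\varepsilon(x,x')\prod_{u=0}^k(x_u+x'_u)\Big].$$

It has degree at most $D=|\mathcal E|(k+1)$ in each of $x$ and $x'$. By (2), it vanishes at every pair $(x^a,x^b)$.

**Claim.** *Let $V\subset(0,\infty)^{k+1}$ be semialgebraic and contain every $x^a$. If $\Phi=0$ on $V\times V$, then the values of $x_0$ on $V$ contain no interval.*

Otherwise $V$ contains an arc $f$. A finite product of analytic functions on a box vanishes identically only if some factor does. Hence $F_\varepsilon(f(z),f(z'))\equiv0$ for some $\varepsilon$. Apply Lemma 4 with $g=f$ and $\psi=\varphi$. Alternative (i) is then self-contradictory, so $f_u(z)=c_uz$ for all $u$.

Likewise, for each $a$ there is a pattern $\varepsilon$ with $F_\varepsilon(x^a,f(z))\equiv0$. Writing $\alpha_u=x_u^a/c_u$, this says that

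$$\sum_{u:\,\varepsilon_u=0}\frac{\eta_u\alpha_u}{\alpha_u+z}-\frac{x_0^a}{x_0^a+z}$$

is constant in $z$. All residues in the sum are positive, so every $\alpha_u$ appearing in it equals $x_0^a$. Comparing residues then shows that the corresponding shares sum to one, so every group appears.

Thus $x_u^a=c_ux_0^a$ for all $u$ and $a$. By (7), each group has only one tier, so the decomposition is trivial. This contradiction proves the claim.

**Parts (a) and (b).** Let $V$ be the set of positive common zeros of all real polynomials of degree at most $D$ that vanish at every $x^a$. Applying this definition first in $x$ and then in $x'$ shows that $\Phi=0$ on $V\times V$. By the claim, $x_0$ is constant on each connected component of $V$.

Add a variable $w$ and the equation $w\prod_{u=0}^kx_u=1$. This identifies $V$ with a union of connected components of an algebraic subset of $\mathbb R^{k+2}$, defined in degree at most $d=|\mathcal E|(k+2)$. Milnor's bound gives

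$$\nu(r)\le(2d)^{k+2}=\big(|\mathcal E|(2k+4)\big)^{k+2}.$$

**Part (c).** Put $\eta_0=-1$ and $\hat x=(x_1x_2,\;x_0x_2,\;x_0x_1)$. Expanding and using $\eta_0+\eta_1+\eta_2=0$ gives

$$\Phi(x,x')=2\sum_{u=0}^2\eta_u\,(x_u\hat x'_u-\hat x_ux'_u).$$

This is a nondegenerate alternating form on $\mathbb R^6$, evaluated at $(x,\hat x)$ and $(x',\hat x')$. So the vectors $(x^a,\hat x^a)$ lie in a three-dimensional subspace $E$ on which the form vanishes. The set $V=\{x>0:(x,\hat x)\in E\}$ satisfies the hypothesis of the claim.

In the projective plane of $E$, with coordinates $(X,Y)$ inherited from $\mathbb R^6$, consider the two quadratic equations

$$X_0Y_0=X_1Y_1=X_2Y_2 .$$

Their positive solutions are exactly the positive multiples of $(x,\hat x)$ with $x\in V$. The point $x$ is recovered as $(Y_1/X_2,\;Y_2/X_0,\;Y_0/X_1)$.

Suppose $\nu(r)\ge5$. Then there are five real solutions with distinct values of $x_0$. By Bézout's theorem, the two quadratic forms on $E$ are linearly dependent or share a real linear factor. In either case, their common zero set contains a real line or a smooth conic through two of the five points.

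The rational function $Y_1/X_2$ takes different values at these two points, so it is nonconstant on that curve. It is therefore nonconstant near either point, where all coordinates are positive. Thus $x_0$ takes an interval of values on $V$, contradicting the claim. ∎
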